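# Subgroup learning with a moving change plane in functional regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

Change-plane models for functional or image responses let the subgroup effect vary over the domain but keep the plane that defines the subgroups fixed. We ask how well the plane can be located when it varies too. Let $n$ subjects be observed on a common random grid of $M$ points in $[0,1]^D$, and let the plane be Hölder smooth of order $\alpha>1$. For a subgroup effect bounded away from zero, continuous grouping variables, a regular covariate design and sub-exponential errors, we determine the pointwise local minimax rate as a function of the path of the plane. Where the plane has nonzero velocity, the rate is
$$M^{-\alpha/D}+(nM)^{-\alpha/(\alpha+D)}+n^{-\alpha}.$$
A fixed plane cannot be located faster than $n^{-1}$, even when it is known to be fixed. A moving plane is therefore easier to locate than a fixed one once $M\gg n^{D/\alpha}$. The rate holds under arbitrary within-subject dependence and needs no smoothness of the regression coefficients. It is attained up to a logarithmic factor when $\alpha$ is unknown but bounded. For Gaussian errors with known nuisance parameters, the local likelihood ratios of a plane that moves almost everywhere have the same limit as those of $nM$ independent subjects without individual variation.

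*Keywords:* Boundary estimation; Change-plane analysis; Functional response; Local minimax rate; Phase transition.

## 1 Introduction

Functional responses are often collected from heterogeneous populations. Change-plane analysis describes such heterogeneity by a hyperplane in a set of grouping variables, with different regression coefficients on its two sides. Guan, Li, Liu and You (2025) brought this approach to functional and image responses. In their model the subgroup effect is a function of time or location, while each subject belongs to the same subgroup over the whole domain.

Our question comes from their application. They divide 137 countries by wealth and medical resources, and follow COVID-19 mortality for 120 days. The level of resources that separates two regimes on day 10 need not separate them on day 100. This suggests the model
$$
Y(s)=X^{\mathrm T}\beta(s)+\tilde X^{\mathrm T}\delta(s)\,I\{Z_1+Z_2^{\mathrm T}\gamma(s)>0\}+\nu(s),\qquad s\in\mathcal S=[0,1]^D. \tag{1}
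$$
Here $\tilde X\in\mathbb R^d$ is a subvector of $X\in\mathbb R^p$, the grouping variable is $Z=(Z_1,Z_2)\in\mathbb R\times\mathbb R^q$, and $\nu$ is the individual variation. The covariates of a subject do not change with $s$. We call $\gamma(\cdot)$ the *path* of the plane. A constant path gives the model of Guan et al. (2025). How much accuracy is lost by letting the plane move?

For a fixed plane the rates are known. Guan et al. (2025) smooth the indicator, as in Seo and Linton (2007), and report a rate that is slower than $n^{-3/4}$ under their bandwidth condition. Unsmoothed estimators attain $n^{-1}$ with scalar responses (Chan, 1993; Yu and Fan, 2021; Kang et al., 2022), and Mukherjee, Banerjee and Ritov (2021) study minimax rates in growing dimension. Madrid Padilla et al. (2022) locate a change point in a sequence of discretely observed curves, again with one location for the whole domain.

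Experience with functional data suggests that the parametric rate is the most one can hope for in (1). For a mean function, adding grid points helps until that rate is reached and then stops helping (Cai and Yuan, 2011; see Chang and Hu, 2026, for a recent extension). Varying thresholds have been studied by Yang, Lee and Chen (2021) and Lee and Wang (2023). An $\alpha$-smooth boundary over $[0,1]^D$ can be estimated from $N$ independent design points at the rate $N^{-\alpha/(\alpha+D)}$ (Korostelev and Tsybakov, 1993). In these threshold and boundary problems, however, each observation has its own threshold variable. In (1), the $nM$ observations share only $n$ values of $Z$, and observations on one subject may be perfectly correlated.

We show that motion can bring a gain in accuracy. A fixed plane lies in a gap of width about $1/n$ between the subjects, and further measurements on the same subjects cannot narrow this gap. A moving plane passes through subjects. Each crossing records the position of the plane, with a precision limited by the grid and not by the spacing of the subjects. The mechanism resembles level-crossing sampling in signal processing (Mark and Todd, 1981). The closest statistical precedent we know is Hall and Raimondo (1998), where the accuracy of approximating a curve from a pixel lattice depends on its slope. To our knowledge, rates for model (1) have not been studied.

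The paper makes three contributions, under the conditions of Section 3. First, we find the pointwise local minimax rate in terms of the derivatives of the path, with upper and lower bounds that match up to constants. The constant path is least favourable. At a point of nonzero velocity there are two phase transitions, at $M\asymp n^{D/\alpha}$ and $M\asymp n^{\alpha+D-1}$. Second, we construct an estimator that attains this rate without knowing whether the plane moves, and a version that also adapts to the smoothness up to a logarithmic factor. Third, for Gaussian errors with known nuisance parameters, we identify the limit experiment. It does not involve the covariance of $\nu$.

Section 2 describes the estimators and Section 3 states the results. Section 4 discusses their limitations. All proofs are in the Supplementary Material at the end of the paper.

## 2 Estimation Procedure

For a function $f:\mathcal S\to\mathbb R^q$, write $I_i(t;f)=I\{Z_{1i}+Z_{2i}^{\mathrm T}f(t)>0\}$ for the label that $f$ gives to subject $i$ at $t$. We observe the covariates, a grid $s_1,\dots,s_M$, and
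$$
Y_i(s_m)=X_i^{\mathrm T}\beta(s_m)+\tilde X_i^{\mathrm T}\delta(s_m)I_i(s_m;\gamma)+\varepsilon_{im},\qquad i\le n,\ m\le M, \tag{2}
$$
where $n\ge2$. The error $\varepsilon_{im}=\nu_i(s_m)+e_i(s_m)$ combines individual variation and measurement error.

Let $|\cdot|$ be the Euclidean norm, and fix $\alpha>1$ and $R\ge2$. The class $\mathcal H(\alpha,L,R)$ consists of the paths with $\lceil\alpha\rceil-1$ continuous derivatives such that
$$
\sup_t|\gamma(t)|\le R,\qquad |\gamma(t)-T_{t'}\gamma(t)|\le L\|t-t'\|_\infty^\alpha\quad\text{for all }t,t'\in\mathcal S,
$$
where $T_{t'}\gamma$ is the Taylor polynomial of degree $\lceil\alpha\rceil-1$ at $t'$. Fix an integer $\ell\ge\alpha-1$, and let $\mathcal P$ be the space of $\mathbb R^q$-valued polynomials of degree at most $\ell$.

We estimate $\gamma(s)$ at a given $s\in\mathcal S$. For $0<h\le1$, define
$$
J_h=(1-h)s+h\mathcal S,\qquad \|f\|_h=\sup_{t\in J_h}|f(t)|,\qquad \omega_h(f)=\|f-f(s)\|_h .
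$$
The windows $J_h$ are nested cubes of side $h$ containing $s$, and $\omega_h(f)$ measures how far $f$ moves in $J_h$.

### 2.1 The Pilot Estimation

Fix a finite $\eta$-net of $\{(b,b',g)\in\mathbb R^{p+d+q}:|b|,|b'|,|g|\le R\}$, where $\eta$ is a small constant. At each grid point, minimize
$$
\sum_{i\le n/2}\bigl[Y_i(s_m)-X_i^{\mathrm T}b-\tilde X_i^{\mathrm T}b'\,I(Z_{1i}+Z_{2i}^{\mathrm T}g>0)\bigr]^2
$$
over the net. Let $(\hat\beta_m,\hat\delta_m)$ be the first two components of the minimizer. For each remaining subject, set
$$
U_{im}=\tilde X_i^{\mathrm T}\hat\delta_m\bigl\{Y_i(s_m)-X_i^{\mathrm T}\hat\beta_m-\tfrac12\tilde X_i^{\mathrm T}\hat\delta_m\bigr\},\qquad i>n/2 .
$$
Thus $2U_{im}$ is the reduction in squared error when this observation is given label 1 instead of label 0.

### 2.2 The Multiscale Estimation

We compare two distinct polynomials $f,g\in\mathcal P$ by least squares on $J_h$, but limit the number of observations that one subject may contribute. Let $K$ be the number of grid points in $J_h$, and put
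$$
\Delta=\|f-g\|_h,\qquad \kappa=\frac{\Delta}{\omega_h(f)+\omega_h(g)+\Delta},\qquad \bar K=\lceil K\kappa\rceil . \tag{3}
$$
Let $\mathcal D_i=\{m:s_m\in J_h,\ I_i(s_m;f)\ne I_i(s_m;g)\}$, and let $\bar{\mathcal D}_i$ consist of its $\min(|\mathcal D_i|,\bar K)$ smallest elements. Define
$$
S_h(f,g)=\sum_{i>n/2}\ \sum_{m\in\bar{\mathcal D}_i}U_{im}\{2I_i(s_m;f)-1\}.
$$
Then $S_h(g,f)=-S_h(f,g)$, and a positive value favours $f$.

Put $r_j=2^{-j}$ for $0\le j\le\bar j=\lfloor\log_2(nM)\rfloor$. Algorithm 1 takes as input a constant $A\ge\max(6,R+1)$ and window sizes $1\ge h_0\ge\dots\ge h_{\bar j}>0$.

**Algorithm 1.** Calculate the multiscale estimator.

1. For each $j$, fix a maximal $r_j$-separated subset $\mathcal N_j$ of $\{f\in\mathcal P:\|f\|_{h_j}\le R+1\}$ in the norm $\|\cdot\|_{h_j}$. Set $\hat f_{-1}=0$.
2. For $j=0,\dots,\bar j$, let $\mathcal C_j=\{f\in\mathcal N_j:\|f-\hat f_{j-1}\|_{h_j}\le3Ar_j\}$. Take as $\hat f_j$ the first $f\in\mathcal C_j$, in a fixed order, such that $S_{h_j}(f,g)>0$ for every $g\in\mathcal C_j$ with $\|f-g\|_{h_j}>Ar_j$. If there is none, go to Step 3.
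3. Return the last selected polynomial $\hat f$, and set $\hat\gamma(s)=\hat f(s)$.

**Remark 1.** Estimation by pairwise tests goes back to Le Cam (1973) and Birgé (1983), and successively finer local packings are used by Neykov (2023). The feature specific to (2) is the cap $\bar K$, which is of the order of the number of grid points in a typical crossing. It prevents subjects who stay close to the plane from dominating the comparison.

### 2.3 The Adaptive Estimation

When $\alpha$ and $L$ are unknown, keep only the first $\min(M,n^{\ell+1+D})$ grid points, and in this construction let $M$ denote their number. Put $\lambda=A'\log n$ for a constant $A'$. For each $h\in\{1,1/2,1/4,\dots\}$ with $Mh^D\ge\lambda$, run Algorithm 1 with $h_j\equiv h$, and call the result $\hat f^{(h)}$. Set
$$
\hat\sigma_h=\begin{cases}\lambda/(nMh^D),&\text{if }\omega_h(\hat f^{(h)})\ge21A\lambda/n,\\ \lambda/n,&\text{otherwise.}\end{cases}
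$$
Let $B_h$ be the closed ball with centre $\hat f^{(h)}(s)$ and radius $20A\hat\sigma_h$. Intersect these balls from the smallest window upwards, and let $\breve\gamma(s)$ be the point of least norm in the last nonempty intersection. This is the intersection rule of Goldenshluger and Nemirovski (1997), a form of the method of Lepski (1990), with a radius that depends on whether motion has been detected.

## 3 Asymptotic Properties

### 3.1 Subgroup Identification Theory

**Assumption 1.**

(i) The grid points are independent with a common density $\pi$ satisfying $R^{-1}\le\pi\le R$. Given the grid, the vectors $(X_i,Z_i,\varepsilon_{i1},\dots,\varepsilon_{iM})$ are independent and identically distributed. The law of $(X_i,Z_i)$ does not depend on the grid, $n$ or $M$.

(ii) $|X|\le R$ and $|Z_2|\le R$. The functions $\beta,\delta$ are measurable, with $|\beta(t)|\le R$ and $R^{-1}\le|\delta(t)|\le R$ for all $t$.

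(iii) Uniformly in $Z_2$, the conditional density of $Z_1$ given $Z_2$ is bounded above, and is bounded away from zero on $[-R(R+1),R(R+1)]$.

(iv) $P(Z_2^{\mathrm T}v=0)=0$ for every $v\ne0$.

(v) The smallest eigenvalue of $E(\tilde X\tilde X^{\mathrm T}\mid Z)$ is bounded away from zero. Both $E\{XX^{\mathrm T}I(Z_1>R^2)\}$ and $E\{XX^{\mathrm T}I(Z_1<-R^2)\}$ are nonsingular.

(vi) Given the grid and $(X_i,Z_i)$, each $\varepsilon_{im}$ has mean zero and satisfies $E\exp(|\varepsilon_{im}|/R)\le2$.

Condition (i) is the common random grid used by Guan et al. (2025). Condition (iv) holds when $Z_2$ is an intercept, alone or together with jointly continuous variables. Condition (vi) concerns only the marginal laws of the errors, so their dependence within a subject is unrestricted.

Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha,\ell,R$, the dimensions, the law of $(X,Z)$ and the tuning constants. We take $\eta$ sufficiently small, and then $A$ and $A'$ sufficiently large. These choices depend only on $\ell,R$, the dimensions and the law of $(X,Z)$.

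Let $|\gamma^{(k)}(s)|$ be the largest norm of a partial derivative of order $k$ at $s$. Define
$$
\rho_\gamma(s)=LM^{-\alpha/D}+L^{\frac D{\alpha+D}}(nM)^{-\frac\alpha{\alpha+D}}+\min\Bigl\{\frac1n,\ \min_{1\le k<\alpha}L\bigl(n|\gamma^{(k)}(s)|\bigr)^{-\alpha/k}\Bigr\}, \tag{4}
$$
where a vanishing derivative contributes $+\infty$ to the minimum.

**Theorem 1.** Suppose that Assumption 1 holds and $1/n\le L\le1$. Run Algorithm 1 with $h_j=\min\{1,(r_j/L)^{1/\alpha}\}$. Then, for every $\gamma\in\mathcal H(\alpha,L,R)$ and $s\in\mathcal S$,
$$
E_\gamma|\hat\gamma(s)-\gamma(s)|\le C\{\rho_\gamma(s)+e^{-cM}\}.
$$

The term $e^{-cM}$ is $O(\rho_\gamma(s))$ when $L$ is fixed or $M\ge C\log n$. The next result shows that (4) is then the local minimax rate, in the two-point sense of Cai and Low (2015).

**Theorem 2.** Suppose that Assumption 1 holds and $1/n\le L\le1$. For every $\gamma\in\mathcal H(\alpha,L/2,R-1)$ and $s\in\mathcal S$, there is a path $\gamma_1\in\mathcal H(\alpha,L,R)$ with $\rho_{\gamma_1}(s)=\rho_\gamma(s)$ such that every estimator $T$ satisfies
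$$
\max\bigl\{E_\gamma|T-\gamma(s)|,\ E_{\gamma_1}|T-\gamma_1(s)|\bigr\}\ge c\,\rho_\gamma(s).
$$
This holds for each error law, including zero errors, and even if $\beta$, $\delta$ and the error law are known.

For fixed $L$ and a fixed path with $|\gamma^{(1)}(s)|>0$, the rate has three regimes.

| Grid size | Rate | Limited by |
|---|---|---|
| $M\lesssim n^{D/\alpha}$ | $M^{-\alpha/D}$ | gaps between grid points |
| $n^{D/\alpha}\lesssim M\lesssim n^{\alpha+D-1}$ | $(nM)^{-\alpha/(\alpha+D)}$ | the number of observations |
| $M\gtrsim n^{\alpha+D-1}$ | $n^{-\alpha}$ | gaps between crossings |

The rate equals $n^{-1}$ at the first transition and continues to improve after it. In the middle regime it is the boundary rate for $nM$ independent design points. The final rate $n^{-\alpha}$ is the same for curves and images. If the first nonvanishing derivative at $s$ has order $k<\alpha$, the final rate is $n^{-\alpha/k}$.

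The second term of (4) is a weighted geometric mean of $LM^{-\alpha/D}$ and $1/n$. Hence, for fixed $L$, the minimax rate over the whole class is $M^{-\alpha/D}+n^{-1}$, and constant paths are least favourable. A worst-case analysis would miss the last two regimes.

**Remark 2.** Assumption 1(iv) cannot simply be dropped. Suppose that $Z_2$ consists of an intercept and a binary variable, and that only the coefficient of the binary variable moves. The plane is then fixed in one stratum, and the lower bound $n^{-1}$ applies to the intercept.

For polynomial paths, the improvement continues to much larger $M$.

**Theorem 3.** Suppose that Assumption 1 holds, $\gamma\in\mathcal P$ and $\sup_t|\gamma(t)|\le R-1$. Put $\omega=\sup_t|\gamma(t)-\gamma(s)|$. Algorithm 1 with $h_j\equiv1$ satisfies
$$
E_\gamma|\hat\gamma(s)-\gamma(s)|\le C\Bigl(\frac1{nM}+\frac{e^{-cn\omega}}n+e^{-cM}\Bigr).
$$
Conversely, there is a path $\gamma_1$, differing from $\gamma$ by a constant vector of norm at most $1/n$, such that every estimator has risk at least $c\{(nM)^{-1}+n^{-1}e^{-Cn\omega}\}$ at $\gamma$ or at $\gamma_1$.

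Taking $\omega=0$ shows that a plane known to be fixed cannot be located faster than $n^{-1}$, whatever $M$ is. When $M\ge C\log n$, a total displacement of $C(\log M)/n$ already gives the rate $(nM)^{-1}$.

**Theorem 4.** Suppose that Assumption 1 holds and $M\ge\lambda$. For every $1<\alpha\le\ell+1$, $\lambda/n\le L\le1$, $\gamma\in\mathcal H(\alpha,L,R)$ and $s\in\mathcal S$, the estimator of Section 2.3 satisfies
$$
E_\gamma|\breve\gamma(s)-\gamma(s)|\le C(\log n)^\alpha\rho_\gamma(s).
$$

### 3.2 Local Likelihood Theory

The rates suggest that a moving plane turns repeated measurements into independent ones. We now show that this holds in the limit experiment as well.

**Assumption 2.**

(i) The process $\nu_i$ is centred Gaussian with continuous covariance $\Lambda$, and is independent of the covariates and the grid. Given all of these, the $e_i(s_m)$ are independent $N(0,\mathcal E(s_m))$ variables, where $\mathcal E$ is continuous and positive.

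(ii) $Z_1$ has a bounded conditional density $\pi_1(z\mid X,Z_2)$ that is continuous in $z$.

(iii) The path $\gamma$ is continuously differentiable, and $|\gamma^{(1)}(t)|>0$ for almost every $t$.

Let $P_\gamma$ be the law of the data, with $\beta,\delta,\Lambda,\mathcal E$ fixed and known. Let $\{(u_k,t_k,x_k,w_k)\}$ be a Poisson process on $\mathbb R\times\mathcal S\times\mathbb R^p\times\mathbb R^q$ with intensity
$$
\pi_1(-w^{\mathrm T}\gamma(t)\mid x,w)\,du\,\pi(t)\,dt\,P_{X,Z_2}(dx,dw). \tag{5}
$$
Attach independent standard normal marks $\xi_k$, and put $a_k=\tilde x_k^{\mathrm T}\delta(t_k)/\mathcal E(t_k)^{1/2}$.

**Theorem 5.** Suppose that Assumptions 1 and 2 hold, and let $n,M\to\infty$ at any relative rate. Under $P_\gamma$, jointly for any finitely many bounded measurable functions $\zeta:\mathcal S\to\mathbb R^q$,
$$
\log\frac{dP_{\gamma+\zeta/(nM)}}{dP_\gamma}\ \longrightarrow\ \sum_k\bigl|I\{u_k+w_k^{\mathrm T}\zeta(t_k)>0\}-I(u_k>0)\bigr|\Bigl(a_k\xi_k-\frac{a_k^2}2\Bigr)
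$$
in distribution. The same limit is obtained from $nM$ independent subjects with $\nu\equiv0$, each observed once at its own location drawn from $\pi$.

Compound Poisson limits are familiar in threshold regression (Chan, 1993; Kang et al., 2022). What is new here is the scale $nM$ and the absence of $\Lambda$. The likelihood weights the residuals by the inverse covariance, as does the weighted estimator of Guan et al. (2025), and at this scale the weighting removes the individual variation completely. For a constant path, by contrast, these perturbations change a label only with probability $O(1/M)$, and the log-likelihood ratio tends to zero.

## 4 Discussion

In a functional change-plane model, the rate $n^{-1}$ is a consequence of keeping the plane fixed. A smooth plane that moves can be located more accurately on a sufficiently dense grid, and (4) quantifies the gain in terms of its derivatives.

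The estimators are designed to establish rates. Their tuning constants depend on the covariate law, the number of comparisons grows exponentially with $\dim\mathcal P$, and we have not studied them numerically. We do not know the smallest possible logarithmic factor in Theorem 4. Theorem 5 treats the nuisance parameters as known, so efficient inference with an estimated covariance remains open. Another direction is a subgroup effect that shrinks with $n$, for which we expect the regularity of $\nu$ to enter the rate.

## SUPPLEMENTARY MATERIAL

### S1 Preliminary lemmas

By Assumption 1(iii), whenever $|f(t)|,|g(t)|\le R+1$,
$$
c\,|Z_{2i}^{\mathrm T}(f-g)(t)|\le P\{I_i(t;f)\ne I_i(t;g)\mid Z_{2i}\}\le C|f(t)-g(t)|. \tag{6}
$$
We use the bounded differences inequality and Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorems 6.2 and 2.10). The latter states that if $V_1,\dots,V_N$ are independent copies of $V$, and $E|V|^a\le a!\,vb^{a-2}/2$ for all integers $a\ge2$, then
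$$
P\Bigl\{\sum_i(V_i-EV)\le-Nx\Bigr\}\le\exp\Bigl\{-\frac{Nx^2}{2(v+bx)}\Bigr\},\qquad x>0.
$$

**Lemma 1.** There is a constant $c_0>0$ with the following property. Call $m$ *good* if, for $i>n/2$,
$$
\{2I_i(s_m;\gamma)-1\}\,E(U_{im}\mid Z_i,\text{grid},\text{pilot})\ge c_0\quad\text{for almost every }Z_i.
$$
Then $P(m\text{ is not good}\mid\text{grid})\le Ce^{-cn}$. Moreover, $E(|U_{im}|^a\mid Z_i,\text{grid},\text{pilot})\le a!\,C^a$ for all $m$ and all integers $a\ge1$.

*Proof.* The moment bound follows from Assumption 1(ii), (vi) and the boundedness of the net.

Condition on the grid. Let $\mu_\theta(X,Z)$ be the regression function with parameter $\theta=(b,b',g)$, and let $\theta_0$ be the true parameter at $s_m$. Put $\mathcal R(\theta)=E(\mu_\theta-\mu_{\theta_0})^2$. All admissible planes give label 0 on $\{Z_1<-R^2\}$ and label 1 on $\{Z_1>R^2\}$. Assumption 1(v) therefore gives
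$$
\mathcal R(\theta)\ge c\{|b-\beta(s_m)|^2+|b'-\delta(s_m)|^2\}.
$$
By (6), the net point nearest to $\theta_0$ has $\mathcal R\le C\eta$.

The excess squared error at $\theta$ is $(\mu_\theta-\mu_{\theta_0})^2-2\varepsilon_{im}(\mu_\theta-\mu_{\theta_0})$. It is sub-exponential with mean $\mathcal R(\theta)$. Outside an event of probability $Ce^{-cn}$, its sample mean is within $\eta$ of $\mathcal R(\theta)$ at every net point. On the complement of that event, the error of $(\hat\beta_m,\hat\delta_m)$ is at most $C'\eta^{1/2}$, where $C'$ does not depend on $\eta$.

At the true coefficients, the signed conditional mean in the statement equals $\frac12E\{(\tilde X_i^{\mathrm T}\delta(s_m))^2\mid Z_i\}$, which is bounded away from zero. The conditional mean is uniformly Lipschitz in the coefficients. A sufficiently small $\eta$ completes the proof. ∎

The next lemma shows that the cap retains a fixed fraction of the disagreement between two polynomials.

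**Lemma 2.** Let $f\ne g$ belong to $\mathcal P$, with $\|f\|_h,\|g\|_h\le R+1$, and define $\Delta,\kappa$ by (3). Let $x(Z_i)$ be the probability, under $\pi$ conditioned on $J_h$, of the set $\{t:I_i(t;f)\ne I_i(t;g)\}$. Then
$$E\min\{x(Z_i),\kappa\}\ge c\Delta.$$

*Proof.* Rescale $J_h$ to the unit cube, and write $\|\cdot\|$ for the supremum norm there. By Assumption 1(i), it suffices to treat a uniform point $t$, independent of $Z$.

There is an $\epsilon>0$ such that
$$
P\{|Z_2^{\mathrm T}\psi(t)|<\epsilon\|\psi\|\}\le1/4\qquad\text{for all }\psi\in\mathcal P. \tag{7}
$$
Otherwise, compactness of the unit sphere of $\mathcal P$ and boundedness of $Z_2$ would give a nonzero $\psi$ with $P\{Z_2^{\mathrm T}\psi(t)=0\}\ge1/4$. This contradicts Assumption 1(iv), because $\psi(t)\ne0$ almost everywhere.

Let $\partial f$ be a first partial derivative of $f$ with the largest norm, so that $\omega_h(f)\le D\|\partial f\|$. Let $x'(Z)\le x(Z)$ be the volume of the set of $t$ at which the two labels differ and
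$$
|Z_2^{\mathrm T}\partial f(t)|\ge\epsilon\|\partial f\|. \tag{8}
$$
Apply (7) to $\partial f$ and to $f-g$. With probability at least $1/2$, both (8) and $|Z_2^{\mathrm T}(f-g)(t)|\ge\epsilon\Delta$ hold. By (6), $Ex'(Z)\ge c\Delta$.

Suppose that $\partial f\neq0$, and consider a line in the direction of differentiation. On this line, (8) defines at most $2\ell$ intervals. On each of them $Z_2^{\mathrm T}f$ is monotone, with absolute slope at least $\epsilon\|\partial f\|$. Different labels require $|Z_1+Z_2^{\mathrm T}f(t)|\le R\Delta$. Fubini's theorem gives
$$
x'(Z)\le\frac{4\ell R\Delta}{\epsilon\|\partial f\|}\le\frac{C\Delta}{\omega_h(f)}.
$$
Also $x'\le1$ and $\omega_h(g)\le\omega_h(f)+2\Delta$. Hence $x'\le C\kappa$, and this remains true when $\partial f=0$. It follows that $\min(x,\kappa)\ge cx'$, which proves the lemma. ∎

Define
$$
N(r,h)=n\min\{Mh^Dr,\ \omega_h(\gamma)+r\},\qquad \mathcal T(r,h)=e^{-cN(r,h)}+e^{-cMh^D}+e^{-cn}.
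$$

**Lemma 3.** Let $f,g$ be as in Lemma 2, with $\|f-\gamma\|_h\le2r$ and $\|f-g\|_h>Ar$. Then
$$P\{S_h(f,g)\le0\}\le C\,\mathcal T(r,h).$$

*Proof.* **Step 1: the grid.** By the binomial Chernoff bound, $K\ge cMh^D$ outside an event of probability $e^{-cMh^D}$. Condition on which grid points lie in $J_h$, and put $F=E(|\bar{\mathcal D}_i|\mid\text{grid})$.

For a binomial variable $B$ and $\bar K\ge1$,
$$E\min(B,\bar K)\ge\tfrac12\min(EB,\bar K).$$
To see this, thin $B$ to a binomial variable $B'\le B$ with mean $\mu=\min(EB,\bar K)$. Then use $\min(B',\bar K)\ge B'-B'^2/(4\bar K)$ and $EB'^2\le\mu+\mu^2\le2\bar K\mu$.

Given $K$ and $Z_i$, the count $|\mathcal D_i|$ is binomial with parameters $K$ and $x(Z_i)$. Since $\bar K\ge K\kappa$, Lemma 2 yields $E(F\mid K)\ge2c_1K\Delta$ for a constant $c_1>0$. By (6), moving one grid point changes $F$ by at most $C\Delta$. The bounded differences inequality now gives
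$$P(F<c_1K\Delta\mid K)\le e^{-cK}.$$

**Step 2: the mean.** Condition on the pilot and on a grid with $K\ge cMh^D$ and $F\ge c_1K\Delta$. The contributions $V_i$ of the subjects $i>n/2$ to $S_h(f,g)$ are independent and identically distributed. The set $\bar{\mathcal D}_i$ is determined by $Z_i$.

Given $Z_i$, a term of $V_i$ has mean at least $c_0$ if $m$ is good and $I_i(s_m;f)=I_i(s_m;\gamma)$. In every case its mean is at least $-C$. Let $\vartheta$ be the fraction of the grid points in $J_h$ that are not good. By (6),
$$
EV_i\ge c_0F-CKr-C\vartheta K\Delta\ge K(c_2\Delta-C_2r-C_2\vartheta\Delta),
$$
where $c_2$ and $C_2$ do not depend on $A$. Take $A\ge4C_2/c_2$. By Lemma 1 and Markov's inequality, $\vartheta\le c_2/(4C_2)$ outside an event of probability $Ce^{-cn}$. For such a pilot, $EV_i\ge c_2K\Delta/2$.

**Step 3: the deviation.** Apply Minkowski's inequality given $Z_i$. This needs no assumption on the dependence within a subject, and gives
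$$
E|V_i|^a\le a!\,C^aE|\bar{\mathcal D}_i|^a\le a!\,C^a\bar K^{a-1}E|\mathcal D_i|.
$$
By (6), $E|\mathcal D_i|\le CK\Delta$. Bernstein's inequality, with $v=C\bar KK\Delta$ and $b=C\bar K$, bounds the conditional probability of $\{S_h(f,g)\le0\}$ by $\exp(-cnK\Delta/\bar K)$. Finally,
$$
\frac{K\Delta}{\bar K}\ge\frac12\min\Bigl(K\Delta,\frac\Delta\kappa\Bigr),\qquad K\Delta\ge cMh^Dr,\qquad \frac\Delta\kappa\ge\omega_h(\gamma)-4r+Ar\ge\omega_h(\gamma)+r .
$$
Adding the probabilities of the exceptional events proves the lemma. ∎

**Lemma 4.** Call level $j$ *admissible* if some element of $\mathcal P$ is within $r_j$ of $\gamma$ in $\|\cdot\|_{h_j}$. Each admissible level has an event $E_j$ with $P(E_j^c)\le C\mathcal T(r_j,h_j)$ such that the following holds. If levels $0,\dots,j$ are admissible and $E_0,\dots,E_j$ occur, then the output of Algorithm 1 satisfies
$$\|\hat f-\gamma\|_{h_{\bar j}}\le5Ar_j.$$

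*Proof.* At an admissible level, choose a nonrandom $f_j^*\in\mathcal N_j$ with $\|f_j^*-\gamma\|_{h_j}\le2r_j$. Let $E_j$ be the event that $S_{h_j}(f_j^*,g)>0$ for all $g\in\mathcal N_j$ with $Ar_j<\|g-f_j^*\|_{h_j}\le6Ar_j$. By a volume comparison there are at most $(12A+1)^{\dim\mathcal P}$ such $g$. Lemma 3 gives the probability bound.

Suppose that $f_j^*\in\mathcal C_j$ and $E_j$ occurs. The set $\mathcal C_j$ has diameter at most $6Ar_j$, so $f_j^*$ meets the requirement of Step 2 of the algorithm. By antisymmetry, no candidate farther than $Ar_j$ from $f_j^*$ meets it. Hence $\|\hat f_j-\gamma\|_{h_j}\le(A+2)r_j$.

If the next level is admissible, then
$$\|f_{j+1}^*-\hat f_j\|_{h_{j+1}}\le(2A+6)r_{j+1}\le3Ar_{j+1},$$
so $f_{j+1}^*\in\mathcal C_{j+1}$. The induction starts because $\|f_0^*\|_{h_0}\le R+1\le3A$.

Whatever happens after level $j$, the later steps move the polynomial on $J_{h_{\bar j}}$ by at most $3A\sum_{j'>j}r_{j'}\le3Ar_j$. The total error is at most $(4A+2)r_j\le5Ar_j$. ∎

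The error of $\hat\gamma(s)$ never exceeds $2R+1$. Suppose that all levels are admissible. Splitting according to the first event $E_j$ that fails gives, for every $j_*\le\bar j$,
$$
E|\hat\gamma(s)-\gamma(s)|\le Cr_{j_*}+C\sum_{j\le j_*}r_j\mathcal T(r_j,h_j). \tag{9}
$$

### S2 Proof of Theorem 1

Put $v(h)=\sum_{1\le k<\alpha}|\gamma^{(k)}(s)|h^k+Lh^\alpha$. The set $(J_h-s)/h$ lies in $[-1,1]^D$ and contains a cube of side $1/2$ with a vertex at the origin. Taylor's expansion and the equivalence of norms on polynomials therefore give
$$
c\,v(h)\le\omega_h(\gamma)+Lh^\alpha\le Cv(h),\qquad0<h\le1. \tag{10}
$$
Define
$$
\tau=\min\Bigl\{(nL)^{-1/\alpha},\min_{1\le k<\alpha}(n|\gamma^{(k)}(s)|)^{-1/k}\Bigr\},\qquad h_*=\max\{M^{-1/D},(nML)^{-1/(\alpha+D)},\tau\},
$$
and let $r_*=Lh_*^\alpha$. Then $r_*\le\rho_\gamma(s)\le3r_*$. Since $L\ge1/n$, we have $h_*\le1$ and $r_*\ge1/(nM)$. Taking $h=1$ in (10) bounds the derivatives of $\gamma$. Thus $\tau\ge c/n$ and $r_*\ge cn^{-1-\alpha}$.

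By the definition of $\tau$, $1\le nv(\tau)\le\lceil\alpha\rceil$. The ratio $v(h)/h$ is nondecreasing. Consequently, for $h_*\le h\le1$,
$$
Mh^D\ge\frac h{h_*},\qquad nMh^DLh^\alpha\ge\frac h{h_*},\qquad n\{\omega_h(\gamma)+Lh^\alpha\}\ge\frac{ch}{h_*}. \tag{11}
$$

Every level is admissible because $Lh_j^\alpha\le r_j$. Apply (9) with $j_*$ the largest index such that $r_{j_*}\ge r_*$. The first term of (9) is at most $Cr_*$. The terms $e^{-cn}$ contribute at most $Ce^{-cn}\le Cr_*$.

At levels with $r_*\le r_j\le L$, we have $r_j=Lh_j^\alpha$. By (11), their remaining contribution is at most
$$
C\sum_{r_j\ge r_*}r_j\exp\{-c(r_j/r_*)^{1/\alpha}\}\le Cr_*.
$$
At levels with $r_j>L$, we have $h_j=1$. Here $N(r_j,1)\ge nr_j$, and also $N(r_j,1)\ge N(L,1)\ge c/h_*$. Their remaining contribution is at most
$$
Ce^{-cM}+Ce^{-c/h_*}\sum_jr_je^{-cnr_j}\le Ce^{-cM}+Cn^{-1}h_*^\alpha\le Ce^{-cM}+Cr_* .
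$$
This proves the theorem. ∎

### S3 Proof of Theorem 2

Generate the data under two paths from the same covariates, grid and errors. The two data sets coincide on the event $\Omega$ that all $nM$ labels agree. The triangle inequality gives
$$
E_\gamma|T-\gamma(s)|+E_{\gamma_1}|T-\gamma_1(s)|\ge|\gamma(s)-\gamma_1(s)|\,P(\Omega). \tag{12}
$$

Take a smooth function $\varphi:\mathbb R^D\to[0,1]$ that is supported in $[-1,1]^D$ and equals a positive constant near the origin. Scale it down so that its Taylor remainders of degree $\lceil\alpha\rceil-1$ are at most $\frac12\|t-t'\|_\infty^\alpha$. For a unit vector $\mathbf e$ and $h=bh_*$ with $0<b\le1$, set
$$
\gamma_1(t)=\gamma(t)+Lh^\alpha\varphi\{(t-s)/h\}\,\mathbf e.
$$
Then $\gamma_1\in\mathcal H(\alpha,L,R)$. It has the same derivatives at $s$ as $\gamma$, so $\rho_{\gamma_1}(s)=\rho_\gamma(s)$.

The label of $(i,m)$ can change only if
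$$\|s_m-s\|_\infty\le h\quad\text{and}\quad|Z_{1i}+Z_{2i}^{\mathrm T}\gamma(s_m)|\le RLh^\alpha.$$
By Taylor's expansion, these conditions imply $|Z_{1i}+Z_{2i}^{\mathrm T}\gamma(s)|\le Cv(h)$. Union bounds over grid points, over pairs and over subjects give, respectively, the three terms in
$$
P(\Omega^c)\le C\min\{Mh^D,\ nMh^DLh^\alpha,\ nv(h)\}.
$$
According to which term attains the maximum in $h_*$, the corresponding term here is at most $b^D$, $b^{\alpha+D}$ or $b\lceil\alpha\rceil$. A small constant $b$ therefore gives $P(\Omega)\ge1/2$. Since $|\gamma_1(s)-\gamma(s)|=b^\alpha\varphi(0)r_*$, the result follows from (12). ∎

### S4 Proof of Theorem 3

All levels are admissible. Apply (9) with $j_*=\bar j$, and note that
$$
\sum_jr_je^{-cN(r_j,1)}\le\sum_jr_je^{-cnMr_j}+e^{-cn\omega}\sum_jr_je^{-cnr_j}\le\frac C{nM}+\frac{Ce^{-cn\omega}}n .
$$
Since $\omega\le2R$, the term $e^{-cn}$ is absorbed after decreasing $c$. This proves the upper bound.

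For the lower bound, first take $\gamma_1=\gamma+b\mathbf e/(nM)$. By (6), $P(\Omega^c)\le Cb\le1/2$ for a small constant $b$.

Next take $\gamma_1=\gamma+\mathbf e/n$. A subject's labels can change only if $|Z_1+Z_2^{\mathrm T}\gamma(s)|\le R(\omega+1/n)$ and $|Z_1|\le R^2$. This event has probability $y\le\min\{C(\omega+1/n),1-c\}$. Hence
$$P(\Omega)\ge(1-y)^n\ge ce^{-Cn\omega}.$$
Apply (12) with whichever choice of $\gamma_1$ gives the larger bound. ∎

### S5 Proof of Theorem 4

If grid points have been discarded, the first two terms in $h_*$ are at most $1/n\le C\tau$. Discarding therefore changes the rate only by a constant factor, and we may assume $M\le n^{\ell+1+D}$.

For each window $h$ used by the estimator, consider the events $E_j$ at all levels with $r_j\ge Lh^\alpha$ and $N(r_j,h)\ge\lambda$. There are $O(\log^2n)$ such events in total. For large $A'$, they all occur with probability at least $1-Cn^{-\ell-2}$. The estimator is bounded and $r_*\ge cn^{-\ell-2}$, so it suffices to bound the error when they all occur.

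The function $N(r,h)$ is nondecreasing in $r$, and $N(\lambda/n,h)\ge\lambda$. Lemma 4 gives
$$
\|\hat f^{(h)}-\gamma\|_h\le10A\max(Lh^\alpha,\lambda/n). \tag{13}
$$
If $\omega_h(\gamma)\ge\lambda/n$, the same argument allows $\lambda/(nMh^D)$ in place of $\lambda/n$. When $Lh^\alpha<\lambda/n$, (13) also gives
$$|\omega_h(\hat f^{(h)})-\omega_h(\gamma)|\le20A\lambda/n. \tag{14}$$
For such $h$, the first case in the definition of $\hat\sigma_h$ can occur only if $\omega_h(\gamma)\ge\lambda/n$. It follows that, for every window,
$$
|\hat f^{(h)}(s)-\gamma(s)|\le10A\max(Lh^\alpha,\hat\sigma_h). \tag{15}
$$

Let $\bar h$ be the smallest power of two that is at least $\min(1,C_3\lambda h_*)$, where $C_3$ is a large constant. We claim that $\bar h$ is one of the windows used and that $\hat\sigma_{\bar h}\le L\bar h^\alpha$. If $\bar h=1$, this follows from $M\ge\lambda$ and $L\ge\lambda/n$. Otherwise, (11) gives
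$$
M\bar h^D\ge\lambda,\qquad \frac{\lambda}{nM\bar h^D}\le L\bar h^\alpha,\qquad \omega_{\bar h}(\gamma)+L\bar h^\alpha\ge\frac{42A\lambda}n .
$$
If $L\bar h^\alpha\ge\lambda/n$, the claim is immediate. If not, (14) shows that motion is detected, so $\hat\sigma_{\bar h}=\lambda/(nM\bar h^D)$, and the claim again holds.

Let $h'\le\bar h$ be the smallest window with $\hat\sigma_{h'}\le Lh'^\alpha$, and put $b=10ALh'^\alpha$. By (15), $\gamma(s)$ is within $10A\hat\sigma_h$ of the centre of $B_h$ for each $h<h'$. Hence $\breve\gamma(s)$ belongs to all these balls.

If one of these windows has $10A\hat\sigma_h\le b$, the error is at most $3b$. Otherwise $\hat f^{(h')}(s)$, which is within $b$ of $\gamma(s)$, belongs to every $B_h$ with $h\le h'$. Then $\breve\gamma(s)\in B_{h'}$, and the error is again at most $3b$. Since $b\le C\lambda^\alpha r_*$, the theorem follows. ∎

### S6 Proof of Theorem 5

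Choose $Q>R\sup_t|\zeta(t)|$ for all the functions $\zeta$ under consideration. Call a pair $(i,m)$ *active* if
$$u_{im}=nM\{Z_{1i}+Z_{2i}^{\mathrm T}\gamma(s_m)\}\in[-Q,Q].$$
Only active pairs can change label. Given $Z_{2i}$ and the grid, a pair is active with probability at most $CQ/(nM)$.

**Step 1: active pairs belong to different subjects.** By Assumptions 1(iv) and 2(iii), for almost every value $w$ of $Z_2$, the function $t\mapsto w^{\mathrm T}\gamma(t)$ has nonzero gradient almost everywhere. By the implicit function theorem, the image of $\pi$ under this function has a density. The Hardy–Littlewood maximal function of that density is finite almost everywhere. Hence, for almost every $(w,t)$, there is an $H(w,t)<\infty$ such that
$$
P\bigl[|w^{\mathrm T}\{\gamma(s_1)-\gamma(t)\}|\le y\bigr]\le H(w,t)\,y\qquad\text{for all }y>0.
$$
If $(i,m)$ and $(i,m')$ are both active, then $|Z_{2i}^{\mathrm T}\{\gamma(s_{m'})-\gamma(s_m)\}|\le2Q/(nM)$. The expected number of active pairs that share their subject with another active pair is therefore at most
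$$
CQ\,E\min\{1,\,2QH(Z_2,s_1)/n\}. \tag{16}
$$
This tends to zero by dominated convergence. We may thus replace the contribution of every subject with several active pairs by zero.

**Step 2: the contribution of one pair.** Let $\Phi$ be the covariance matrix of $\varepsilon_i=(\varepsilon_{i1},\dots,\varepsilon_{iM})^{\mathrm T}$ given the grid. Changing only the label of $(i,m)$ contributes $a\xi-a^2/2$ to the log-likelihood ratio, where
$$
a=\tilde X_i^{\mathrm T}\delta(s_m)\{(\Phi^{-1})_{mm}\}^{1/2},\qquad \xi=\{1-2I_i(s_m;\gamma)\}\frac{(\Phi^{-1}\varepsilon_i)_m}{\{(\Phi^{-1})_{mm}\}^{1/2}} .
$$
Given the covariates and the grid, $\xi$ is standard normal.

The quantity $1/(\Phi^{-1})_{mm}$ is the variance of $\varepsilon_{im}$ given the other coordinates, so it is at least $\mathcal E(s_m)$. For an upper bound, predict $\varepsilon_{im}$ by the average of the other errors in a small ball around $s_m$. Let the radius tend to zero so slowly that the smallest number of grid points in such a ball tends to infinity in probability. Continuity of $\Lambda$ then gives a prediction variance of $\mathcal E(s_m)+o_p(1)$, uniformly in $m$. Therefore
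$$
\max_m\bigl|1/(\Phi^{-1})_{mm}-\mathcal E(s_m)\bigr|=o_p(1). \tag{17}
$$

**Step 3: the Poisson limit.** Fix a linear combination of the log-likelihood ratios. Let $\chi(u,t,x,w)$ be the characteristic function, at argument 1 and averaged over $\xi$, of the contribution of the point $(u,t,x,w)$ to the same combination of the proposed limits.

Given the grid, the subjects are independent and identically distributed. The conditional characteristic function of the combination is therefore $(1+b_n/n)^n$, where, by (16) and (17),
$$
b_n=\frac1M\sum_{m=1}^ME_{X,Z_2}\int_{-Q}^Q\{\chi(u,s_m,X,Z_2)-1\}\,\pi_1\Bigl(\frac u{nM}-Z_2^{\mathrm T}\gamma(s_m)\Bigm|X,Z_2\Bigr)du+o_p(1).
$$
By dominated convergence and the law of large numbers, $b_n$ converges in probability to the integral of $\chi-1$ against (5). The exponential of this integral is the characteristic function of the stated Poisson sum. Taking expectations over the grid proves the first assertion.

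For $nM$ independent subjects observed once with $\nu\equiv0$, Step 1 is unnecessary and the error variance at $t$ is exactly $\mathcal E(t)$. The characteristic function is $\{1+b_n'/(nM)\}^{nM}$, where $b_n'$ converges to the same integral. ∎

## References

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 65.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statistica Sinica* 25.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics* 39.

Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Annals of Statistics* 21.

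Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* 6.

Guan, X., Li, Y., Liu, X. and You, J. (2025). Subgroup learning in functional regression models under the RKHS framework. arXiv:2503.01515.

Hall, P. and Raimondo, M. (1998). On global performance of approximations to smooth curves using gridded data. *Annals of Statistics* 26.

Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B. and Kosorok, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1.

Lee, Y. and Wang, Y. (2023). Threshold regression with nonparametric sample splitting. *Journal of Econometrics* 235.

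Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

Madrid Padilla, C. M., Wang, D., Zhao, Z. and Yu, Y. (2022). Change-point detection for sparse and dense functional data in general dimensions. arXiv:2205.09252.

Mark, J. W. and Todd, T. D. (1981). A nonuniform sampling approach to data compression. *IEEE Transactions on Communications* 29.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions. arXiv:2105.11591.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory* 69.

Seo, M. H. and Linton, O. (2007). A smoothed least squares estimator for threshold regression models. *Journal of Econometrics* 141.

Yang, L., Lee, C. and Chen, I.-P. (2021). Threshold model with a time-varying threshold based on Fourier approximation. *Journal of Time Series Analysis* 42.

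Yu, P. and Fan, X. (2021). Threshold regression with a threshold boundary. *Journal of Business & Economic Statistics* 39.
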